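\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HCM}{\mathrm{HCM}}

\makeatletter
\def\ps@pprintTitle{%
    \let\@oddhead\@empty
    \let\@evenhead\@empty
    \let\@oddfoot\@empty
    \let\@evenfoot\@empty}
\makeatother

\begin{document}

\begin{frontmatter}

\title{A log-convexity obstruction to hyperbolic complete monotonicity of
noncentral chi-square densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Answering a question of Baricz, Prabhu K, Singh and Vijesh, Salazar showed that
a chi-square density with positive noncentrality is never hyperbolically
completely monotone (HCM).  His theorem covers all densities proportional to
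\[
x^{a-1}g(x),\qquad g(x)=e^{-bx}\,{}_0F_1(;a;b\theta x),
\]
with \(a,b>0\) and \(\theta\ge0\): such a density is HCM exactly when
\(\theta=0\).  We give a short elementary proof of the full theorem.  Because
completely monotone functions are log-convex, the HCM property forces \(g\) to
be log-convex.  But
\[
(\log g)''(0)=-\frac{b^2\theta^2}{a^2(a+1)}.
\]
No Bell polynomials, Bessel zeros, remainder estimates or structure theorems for
HCM functions are needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Given \(f:(0,\infty)\to(0,\infty)\) and \(u>0\), form the hyperbolic product
\begin{equation}
\label{eq:H}
H_u(w)=f(uv)f(u/v),\qquad w=v+v^{-1},\quad v>1.
\end{equation}
One calls \(f\) hyperbolically completely monotone (HCM) when each \(H_u\) is
completely monotone on \((2,\infty)\), that is, smooth with
\((-1)^nH_u^{(n)}\ge0\) for all \(n\ge0\).  The notion owes its importance to a
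theorem of \citet{Bondesson1992}: a law with an HCM density is a generalized
gamma convolution (GGC), and is therefore infinitely divisible.  The model
example is the gamma density \(\gamma_{a,b}(x)=b^ax^{a-1}e^{-bx}/\Gamma(a)\),
with \(a,b>0\), for which
\begin{equation}
\label{eq:gamma}
H_u(w)=\frac{b^{2a}u^{2a-2}}{\Gamma(a)^2}\,e^{-buw}.
\end{equation}

This example includes the central chi-square density
\(\chi_{\mu,0}=\gamma_{\mu/2,1/2}\) with \(\mu>0\) degrees of freedom.  Its
counterpart with noncentrality \(\lambda>0\) is
\begin{equation}
\label{eq:chi}
\chi_{\mu,\lambda}(x)
=\frac12e^{-(x+\lambda)/2}\left(\frac{x}{\lambda}\right)^{\mu/4-1/2}
I_{\mu/2-1}(\sqrt{\lambda x}),\qquad x>0.
\end{equation}
These laws are all infinitely divisible \citep{IsmailKelker1979}.
\citet[Section~4.2]{Baricz2026} verified the signs of \(H_u'\) and \(H_u''\) in
part of the parameter range, and asked for which \((\mu,\lambda)\) the density
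is HCM.

\citet{Salazar2026} showed that the answer is \(\lambda=0\).  His proof expands
every derivative of \(H_u\) for small \(u\) and expresses the leading
coefficients as complete Bell polynomials.  It then sums their generating
function and uses a positive zero of a Bessel function to show that some
coefficient has the wrong sign.

The purpose of this note is to replace that argument by the computation of one
second derivative.  We keep a single consequence of complete monotonicity,
namely that \(\log H_u\) is convex.  Convexity survives pointwise limits, so we
can let \(u\downarrow0\) without estimating anything.  It follows that the
density, once its power factor is removed, would have to be log-convex.  The
first three terms of its power series show that it is not.

The ingredients are classical, and only their use for this problem is offered as
new.  The limiting step, Proposition~\ref{prop:limit}, is a weak form of
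Bondesson's result that an HCM function with a finite positive limit at the
origin is completely monotone
\citep[see][Section~5.1 and Theorem~6.1.1]{Bondesson1992}; we prove directly the
form that we need.  Letting \(u\downarrow0\) is a familiar device of that
theory, and is also Salazar's starting point.  In related work,
\citet[Lemma~2.2]{GauntOuimet2026} use tail asymptotics to show that the
noncentral density itself is not log-convex.  That alone does not exclude HCM,
as \(\gamma_{a,b}\) with \(a>1\) shows, so removing the power factor is
essential.

\section{Main results}

Throughout, \(a,b>0\) and \(\theta\ge0\).  With \((a)_m=\Gamma(a+m)/\Gamma(a)\),
consider the entire function
\begin{equation}
\label{eq:F}
F_a(z)={}_0F_1(;a;z)=\sum_{m=0}^\infty\frac{z^m}{m!\,(a)_m}
=1+\frac{z}{a}+\frac{z^2}{2a(a+1)}+\cdots,
\end{equation}
and set
\begin{equation}
\label{eq:p}
p_{a,b,\theta}(x)
=\frac{b^ae^{-\theta}}{\Gamma(a)}\,x^{a-1}e^{-bx}F_a(b\theta x),
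\qquad x>0.
\end{equation}
Inserting \eqref{eq:F} into \eqref{eq:p} displays \(p_{a,b,\theta}\) as a
Poisson mixture of gamma densities:
\begin{equation}
\label{eq:mixture}
p_{a,b,\theta}
=\sum_{m=0}^\infty\frac{e^{-\theta}\theta^m}{m!}\,\gamma_{a+m,b}.
\end{equation}
The following theorem and its two corollaries are due to \citet{Salazar2026}.

\begin{theorem}[HCM range of the \({}_0F_1\)-gamma family]
\label{thm:main}
For all \(a,b>0\) and \(\theta\ge0\),
\[
p_{a,b,\theta}\in\HCM\quad\Longleftrightarrow\quad\theta=0.
\]
\end{theorem}

We prove it in Section~\ref{sec:proof}, using the two short steps in
Sections~\ref{sec:cm} and~\ref{sec:limit}.

\begin{corollary}[The chi-square case]
For \(\mu>0\) and \(\lambda\ge0\), the density \(\chi_{\mu,\lambda}\) is HCM
exactly when \(\lambda=0\).
\end{corollary}

\begin{proof}
The series defining the modified Bessel function reads
\(I_{a-1}(z)=(z/2)^{a-1}F_a(z^2/4)/\Gamma(a)\).  With \(a=\mu/2\), it turns
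\eqref{eq:chi} into \(\chi_{\mu,\lambda}=p_{\mu/2,1/2,\lambda/2}\).  This
identity also holds for \(\lambda=0\), so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}[Poisson mixing does not preserve HCM]
For \(a,b,\theta>0\), every component \(\gamma_{a+m,b}\) of the mixture
\eqref{eq:mixture} is HCM, while the mixture is not.
\end{corollary}

\begin{proof}
Combine \eqref{eq:gamma} with Theorem~\ref{thm:main}.
\end{proof}

\section{Complete monotonicity and the log-convexity test}
\label{sec:cm}

A positive function is log-convex if its logarithm is convex.  We need one
textbook fact.

\begin{lemma}[Completely monotone functions are log-convex]
\label{lem:cm}
If \(\phi\) is positive and completely monotone on \((c,\infty)\), where
\(c\in\mathbb R\), then \(\phi\) is log-convex there.
\end{lemma}

\begin{proof}
Translate so that \(c=0\).  Bernstein's theorem
\citep[Section~XIII.4]{Feller1971} states that a completely monotone function on
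\((0,\infty)\) has the form \(\phi(w)=\int e^{-wt}\,\nu(\mathrm dt)\) for a
positive measure \(\nu\) on \([0,\infty)\).  The Cauchy--Schwarz inequality then
gives
\begin{equation}
\label{eq:midpoint}
\phi(w+h)^2\le\phi(w)\,\phi(w+2h)\qquad(w,h>0).
\end{equation}
Since \(\log\phi\) is continuous, it is convex.
\end{proof}

Bernstein's theorem is only a convenience here.  Remark~\ref{rem:direct} obtains
\eqref{eq:midpoint} straight from the definition.

\section{The log-convexity obstruction}
\label{sec:limit}

The product \eqref{eq:H} is \(f(x)f(y)\) restricted to the hyperbola \(xy=u^2\).
We let this hyperbola collapse onto the coordinate axes.

\begin{proposition}[Small-\(u\) limit]
\label{prop:limit}
Let \(g\) be continuous and positive on \([0,\infty)\).  If \(f(x)=x^{a-1}g(x)\)
is HCM, then \(g\) is log-convex on \((0,\infty)\).
\end{proposition}

\begin{proof}
We have \(H_u(w)=u^{2a-2}g(uv)g(u/v)\).  The numbers \(uv\) and \(u/v\) have sum
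\(s=uw\) and product \(u^2\), so
\[
u^{2-2a}H_u(s/u)
=g\!\left(\frac{s+\sqrt{s^2-4u^2}}{2}\right)
 g\!\left(\frac{s-\sqrt{s^2-4u^2}}{2}\right),
\qquad s>2u.
\]
By Lemma~\ref{lem:cm}, this is a log-convex function of \(s\).  For each fixed
\(s>0\), it tends to \(g(s)g(0)>0\) as \(u\downarrow0\).  Any three positive
points lie in \((2u,\infty)\) once \(u\) is small, so the convexity inequality
for the logarithm passes to the limit.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

If \(\theta=0\), the hyperbolic product is the exponential \eqref{eq:gamma},
which is completely monotone.

Conversely, let \(p_{a,b,\theta}\) be HCM.  Positive constant factors do not
affect this property, so Proposition~\ref{prop:limit} applies to
\(g(x)=e^{-bx}F_a(b\theta x)\), which is smooth and positive on \([0,\infty)\).
Hence \((\log g)''\ge0\) on \((0,\infty)\), and by continuity also at \(0\).  By
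\eqref{eq:F}, \(F_a(0)=1\), \(F_a'(0)=1/a\) and \(F_a''(0)=1/(a(a+1))\).
Therefore
\begin{equation}
\label{eq:curvature}
0\le(\log g)''(0)
=b^2\theta^2\left(\frac1{a(a+1)}-\frac1{a^2}\right)
=-\frac{b^2\theta^2}{a^2(a+1)},
\end{equation}
which forces \(\theta=0\).\qed

\begin{remark}[Dispensing with Bernstein's theorem]
\label{rem:direct}
Inequality \eqref{eq:midpoint} also follows by the binomial device used for the
Hausdorff moment problem \citep[Section~VII.3]{Feller1971}.  Fix \(h>0\) and let
\(E\phi(w)=\phi(w+h)\).  Both \(E\) and \(1-E\) preserve complete monotonicity,
the latter because each \((-1)^j\phi^{(j)}\) is nonincreasing.  For real \(r\)
and \(n\ge1\), the mean and variance of the binomial law give the polynomial
identity
\[
\sum_{k=0}^n\left(\frac kn-r\right)^2\binom nk z^k(1-z)^{n-k}
=(z-r)^2+\frac{z(1-z)}n.
\]
Substitute \(E\) for \(z\) and apply both sides to \(\phi\).  The left side is
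nonnegative, so letting \(n\to\infty\) yields
\[
\phi(w+2h)-2r\phi(w+h)+r^2\phi(w)\ge0.
\]
The choice \(r=\phi(w+h)/\phi(w)\) gives \eqref{eq:midpoint}.  With this
variant, the whole proof uses only elementary calculus.
\end{remark}

\begin{remark}[Why two derivatives suffice]
\citet{Salazar2026} tests the linear conditions \((-1)^nH_u^{(n)}\ge0\) one at a
time.  Taken together, they imply the quadratic condition
\(H_uH_u''\ge(H_u')^2\), which is unaffected by the factor \(e^{-buw}\).  For
\(\theta>0\), this condition fails at some \(w\) for every sufficiently small
\(u\).  Indeed, \(\log g\) strictly violates a three-point convexity inequality,
and the violation persists near the limit in Proposition~\ref{prop:limit}.  The
number \((\log g)''(0)\) in \eqref{eq:curvature} is the coefficient \(d_2\) of
Salazar's Proposition~2, although its sign is not used there.
\end{remark}

\section{Final remarks}

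Only the first three Poisson weights enter the proof.  Let \((\pi_m)_{m\ge0}\)
be any probability weights with \(\pi_0>0\).  The same computation, applied to
\(g(x)=e^{-bx}\sum_m\pi_m(bx)^m/(a)_m\), gives
\[
\sum_{m=0}^\infty\pi_m\gamma_{a+m,b}\in\HCM
\quad\Longrightarrow\quad
2a\,\pi_0\pi_2\ge(a+1)\,\pi_1^2.
\]
Poisson weights with \(\theta>0\) fail this test because
\(2\pi_0\pi_2=\pi_1^2>0\).

One can also reach Theorem~\ref{thm:main} through the general theory, by a
standard computation for which we claim no novelty.  By \eqref{eq:mixture}, the
law has Laplace transform \((1+s/b)^{-a}e^{-\theta s/(b+s)}\), and hence L\'evy
density \(\ell(x)=(a/x+b\theta)e^{-bx}\).  For a GGC, \(x\ell(x)\) must be
completely monotone \citep[Theorem~3.1.1]{Bondesson1992}, whereas
\((a+b\theta x)e^{-bx}\) is not log-convex when \(\theta>0\).  The law is then
not a GGC.  To conclude from this that its density is not HCM, however, one
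needs the much deeper theorem that HCM densities define GGC laws.  The proof in
Sections~\ref{sec:cm}--\ref{sec:proof} is independent of that theory.

\end{document}
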